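# Beyond the Convex Relaxation of the Margin Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Support vector machines replace the margin error of linear classifiers of norm at most $B$ with a convex criterion, and may lose a factor of order $B$ in the error rate. Daniely, Linial and Shalev-Shwartz proved that a kernel chosen in advance, used with $e^T$ examples, divides this factor by at most a power of $T$ when $T=o(B^{2/7})$. We show that, for $B$ large and $\log^3B\le T\le B$, a randomized estimator running in time $e^T$ at any fixed accuracy divides it by $\exp\bigl[c(\log B)^{1/4}(\log T)^{3/4}\bigr]$, up to a constant, for any distribution and in any dimension. For fixed $\zeta\in(0,1]$, this gives the ratio $4B^{1-c\zeta^{3/4}}$ in time $\exp(B^\zeta)$ from polynomially many examples. In polynomial time the ratio is $4B\exp\bigl[-(\log B)^{1/8}\bigr]$. The estimator is not a linear classifier. Its analysis rests on a short inclusion–exclusion formula for an enlargement of a union of rare events.

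## 1 The Price of Convexity

We observe an i.i.d. sample $W_i=(X_i,Y_i)$, $i=1,\dots,n$, with unknown distribution $\mathbb P$ and empirical measure $\overline{\mathbb P}$. The patterns are non-zero vectors of a separable Hilbert space, and the labels belong to $\{-1,+1\}$. For $w=(x,y)$, a real function $f$ and a vector $\theta$, let us define the classification error and the margin error as

$$L(w,f)=\mathbb 1\bigl[yf(x)\le0\bigr],\qquad M(w,\theta)=\mathbb 1\bigl[y\|x\|^{-1}\langle\theta,x\rangle\le1\bigr].$$

We write $L(Q,f)$ and $M(Q,\theta)$ for their integrals with respect to $Q$, and we put

$$M_B(Q)=\inf_{\|\theta\|\le B}M(Q,\theta).$$

Since the patterns can be normalized, we assume from now on that $\|x\|=1$.

Catoni [7] obtains PAC-Bayes bounds in terms of $M$. He observes that they are not convex in $\theta$, and passes to the hinge loss $(1-y\langle\theta,x\rangle)_+$ so as to use fast algorithms. The hinge loss can be as large as $(1+B)M(w,\theta)$. We ask how much of this factor an algorithm really has to pay. Let us say that an estimator $\widehat f$ has *ratio* $\alpha$ if, given $\delta$ and $\epsilon$ and enough examples, it satisfies for every $\mathbb P$

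$$L(\mathbb P,\widehat f\,)\le\alpha M_B(\mathbb P)+\delta$$

with probability at least $1-\epsilon$.

Minimizing a convex loss over linear classifiers gives at best a ratio of order $B$ [5]. Long and Servedio [14] and Birnbaum and Shalev-Shwartz [6] reached $O(B/\sqrt{\log B})$ in polynomial time. More generally, [6] reaches the ratio $B/K$ in a time exponential in $K$, up to logarithmic factors in the exponent; see [9] for estimators that are themselves linear. These are the best published guarantees that we know of. Daniely, Linial and Shalev-Shwartz [8, Sect. 2] showed that kernel methods cannot do much better. If an estimator minimizes a convex surrogate loss over a ball of a kernel space chosen in advance, using $n=\exp(o(B^{2/7}))$ examples, then its ratio is $\Omega\bigl(B/\operatorname{poly}(\log n)\bigr)$.

Our main result goes past this limit. In running times we count as one operation a scalar product between two patterns, a comparison, a random draw, or an elementary operation on real numbers, including exponentials and square roots. The result therefore applies to patterns given through a kernel.

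**Proposition 1.1** *There is an absolute constant $C\ge1$ with the following property. Let $s\ge1$, $K\ge2$ and $n\ge2$ be integers, let $\epsilon\in(0,1/3)$, and assume that*

$$B\ge(sK)^{Cs^3}.\tag{1.1}$$

*Put $\Lambda=B(sK)^{Cs^4}$. There is a randomized algorithm using at most*

$$(n\Lambda)^C\log(1/\epsilon)\exp\bigl[Cs^6K^{2/s}\log^2(sK)\bigr]\tag{1.2}$$

*operations whose output $\widehat f$ satisfies, on any sample, with probability at least $1-\epsilon$,*

$$L(\overline{\mathbb P},\widehat f\,)\le\frac BK\,M_B(\overline{\mathbb P}).\tag{1.3}$$

*When the sample is i.i.d., with probability at least $1-3\epsilon$,*

$$L(\mathbb P,\widehat f\,)\le\frac{4B}K\,M_B(\mathbb P)+C\,\frac{\Lambda^4\log^2n+B\log(1/\epsilon)}n.\tag{1.4}$$

Thus for fixed $s$, a gain $K$ costs a time exponential in about $K^{2/s}$ instead of $K$, as long as $K$ is at most a small power of $B$. Choosing $s$ gives the following statement.

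**Corollary 1.1** *There are absolute constants $c>0$ and $B_0$ such that the following holds for $B\ge B_0$. Times and sample sizes are given up to factors polynomial in $1/\delta$ and $\log(1/\epsilon)$.*

1. *For any $T$ with $\log^3B\le T\le B$, the ratio*
$$4B\exp\bigl[-c(\log B)^{1/4}(\log T)^{3/4}\bigr]$$
*can be reached in time $e^T$, from $B^{O((\log B/\log T)^{1/4})}$ examples.*
2. *The ratio $4B\exp\bigl[-(\log B)^{1/8}\bigr]$ can be reached with time and sample size polynomial in $B$.*

*Proof* For the first statement, put $c_1=1/(24C)$,

$$s=\bigl\lceil(\log B/\log T)^{1/4}\bigr\rceil,\qquad K=\bigl\lceil B^{c_1/s^3}\bigr\rceil.$$

Then $s^{-3}\log B\ge\frac18(\log B)^{1/4}(\log T)^{3/4}$, which gives the ratio. It also shows that $\log(sK)\le2c_1s^{-3}\log B$ for $B$ large. Hence (1.1) holds, $\Lambda\le B^{1+s}$ and $K^{2/s}\le T^{4c_1}\le T^{1/6}$. The argument of the exponential in (1.2) is at most $T^{1/6}\log^2B\le T^{5/6}$, and $\log\Lambda=O(T^{5/12})$. It remains to choose $n$ so that the last term of (1.4) is at most $\delta$.

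For the second statement, take $K=\lceil\exp[(\log B)^{1/8}]\rceil$ and $s=\lceil\log K\rceil$. Then $K^{2/s}\le e^2$, $s^6\log^2(sK)=O(\log B)$ and $s^4\log(sK)=o(\log B)$. □

The gain in the first statement exceeds any given power of $T$ once $\log T/\log B$ is small enough. The gain in the second exceeds any power of $\log B$.

The lower bound of [8] is stated for affine classifiers $\langle v,x\rangle+b$ with $\|v\|,\|x\|\le1$ and margin $\gamma<1$. Our result covers that case. Indeed we may assume that $|b|\le2$, and use the patterns $(x,1)$ with $\theta=\sqrt2\,(v,b)/\gamma$, so that $B=\sqrt{10}/\gamma$.

We do not obtain a ratio $B^{1-c}$ in polynomial time. The constants are also very large, so that the result concerns orders of magnitude and does not provide a practical method.

The plan is as follows. Roughly speaking, the hinge loss is misled by a few examples on which $|\langle\theta,x\rangle|\ge B/(10K)$. These lie in a union of $O(K^2)$ rare events, taken from a list that can be computed without knowing $\theta$. We build a weight that vanishes on nearly all of this union and is a short signed sum of indicators of simple regions. It follows that one of these regions carries a linear rule correlated with the labels, and we conclude by boosting. Regions depending on the data have been used for other learning problems by Diakonikolas, Kane and Ren [10] and by Alman, Patel and Servedio [1].

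## 2 Inclusion–Exclusion for Unions of Rare Events

In this section $(\Omega,Q)$ is a finite probability space and $A$ is a random subset of $[N]=\{1,\dots,N\}$ defined on it. We are given integers $s\ge1$, $k\ge2$ and $H\ge sk$, and a real number $p>0$, such that

$$|A|\le H\ \text{ everywhere},\qquad Q(j\in A)\le p\ \text{ for all }j\in[N].$$

No independence is assumed. Let us call a *cell* any event of the form $\{I\subset A,\ A\cap U=\emptyset\}$ with $I,U\subset[N]$, and let us put

$$m=\bigl\lceil k^{1/s}(1+\log H)\bigr\rceil.$$

**Proposition 2.1** *There is a family $\mathcal C$ of cells, which can be listed from $(Q,A)$ in a time polynomial in $|\Omega|$, $N$ and $H^{s^4m}$, with the following property. For any sets $S\subset S'\subset[N]$ with $|S|\le k$ and $|S'|\le H$, there is a sum $F$ of at most $H^{39s^3}$ terms $\pm\mathbb 1_E$, $E\in\mathcal C$, such that*

1. *$|F|\le(sk)^{3s}$ everywhere;*
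2. *$Q(F\ne1)\le pH^{13s^2}$;*
3. *outside an event of probability at most $p/H$, we have $F\in\{0,1\}$ when $A$ meets $S'$, and $F=0$ when $A$ meets $S$.*

It will be essential that $\mathcal C$ does not depend on $S$ and $S'$, and that the bound in 1 does not depend on $H$.

Approximate inclusion–exclusion for a union of $k$ events requires in general intersections of order $\sqrt k$ [12]. Here we allow ourselves to enlarge the union, using cells adapted to $Q$. The successive thinning of $S$ below is inspired by probabilistic polynomials for the disjunction [2]. The use of small subsets of $A$ to predict further events is inspired by the fingerprints of the container method [3].

### 2.1 Enlarging the Events

Let us put

$$t=3s,\qquad\lambda=H^{t+2},\qquad D=\lambda H^{t+5}=H^{6s+7}\le H^{13s}.$$

A *tag* is a pair $b=(l,i)$ with $0\le l<s$ and $i\in[N]$. We call $l$ its level. We define sets $\Gamma_b\subset[N]$ by induction on the level, starting from $\Gamma_{(0,i)}=\{i\}$.

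Given $\Gamma_b$, consider the event $R_b=\{A\cap\Gamma_b\ne\emptyset\}$. Let us say that a set $I\subset[N]$ *predicts* $b$ when

$$1\le|I|\le t,\qquad Q(I\subset A)>0,\qquad Q(R_b\mid I\subset A)\ge1/\lambda.$$

Let $\widehat R_b$ be the event that some subset of $A$ predicts $b$, and put

$$\Gamma_{(l+1,i)}=\bigl\{j\in[N]:Q\bigl(\widehat R_{(l,i)}\cap\{j\in A\}\bigr)\ge pH^{-4}\bigr\}.\tag{2.1}$$

**Lemma 2.1** *At level $l$, each set $\Gamma_b$ has at most $D^l$ elements, each $j\in[N]$ belongs to $\Gamma_b$ for at most $D^l$ tags, and each set $I$ predicts at most $\lambda HD^l$ tags.*

*Proof* The first two statements hold for $l=0$. Assume that they hold at level $l$. At any point of $\Omega$, at most $HD^l$ events $R_b$ of this level occur. Their conditional probabilities given $I\subset A$ thus add up to at most $HD^l$, which proves the third statement.

The set $A$ has at most $H^t$ non-empty subsets of size at most $t$. Therefore, for $b=(l,i)$,

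$$Q(\widehat R_b)\le\sum_{I\text{ predicts }b}Q(I\subset A)\le\lambda\sum_{1\le|I|\le t}Q\bigl(R_b\cap\{I\subset A\}\bigr)\le\lambda H^tQ(R_b)\le\lambda H^tD^lp.$$

Since $\sum_jQ(\widehat R_b\cap\{j\in A\})\le HQ(\widehat R_b)$, we get $|\Gamma_{(l+1,i)}|\le\lambda H^{t+5}D^l=D^{l+1}$.

By the third statement, at most $\lambda H^{t+1}D^l$ events $\widehat R_{(l,i)}$ occur at any point. Hence

$$\sum_iQ\bigl(\widehat R_{(l,i)}\cap\{j\in A\}\bigr)\le\lambda H^{t+1}D^lp,$$

and $j\in\Gamma_{(l+1,i)}$ for at most $D^{l+1}$ values of $i$. □

We take for $\mathcal C$ the family of all non-empty events of the form

$$\bigcap_{q=1}^u\Bigl(\bigl\{j_q=\min(A\cap\Gamma_{b_q})\bigr\}\cap\bigcap_{b\in P_q}R_b^{\,c}\Bigr),\qquad0\le u<t,\tag{2.2}$$

where $P_q$ is a set of at most $sm$ tags, all predicted by $\{j_1,\dots,j_q\}$. The equality $j_q=\min(A\cap\Gamma_{b_q})$ is taken to be false when the intersection is empty. These events are cells.

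Let us list those that contain a given point of $\Omega$. By Lemma 2.1 there are at most $sHD^{s-1}\le D^s$ choices for $b_q$, and $j_q$ is then determined. The set $\{j_1,\dots,j_q\}$ predicts at most $s\lambda HD^{s-1}<D^s$ tags, so there are at most $D^{s^2m}$ choices for $P_q$. Altogether there are at most $D^{2s^2mt}\le H^{78s^4m}$ choices for each point.

The predictions and the sets $\Gamma_b$ can be computed from their definitions, since only $|\Omega|H^t$ sets $I$ have to be examined. This proves the claim on the running time.

### 2.2 Thinning and Expanding the Union

Let us now fix $S$ and $S'$. For the rest of this section, nothing needs to be computed.

**Lemma 2.2** *There are sets $S=S_0\supset S_1\supset\dots\supset S_{s-1}$ with $|S_{s-1}|\le m$ and the following property. For $l<s-1$ and $j\in S'$, if the set*

$$\{i\in S_l:j\in\Gamma_{(l+1,i)}\}\tag{2.3}$$

*has more than $m$ elements, then it meets $S_{l+1}$.*

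*Proof* If none of the sets (2.3) has more than $m$ elements, take $S_{l+1}=\emptyset$. Otherwise $|S_l|>m$, and we choose the elements of $S_{l+1}$ one at a time. By averaging, some element of $S_l$ belongs to a proportion at least $m/|S_l|$ of the large sets not yet met. There are at most $H$ such sets at the start, so

$$|S_{l+1}|\le1+\frac{|S_l|\log H}m\le\frac{|S_l|(1+\log H)}m\le k^{-1/s}|S_l|.$$

Consequently $|S_{s-1}|\le k^{1/s}\le m$. □

Consider the set of tags $J=\{(l,i):0\le l<s,\ i\in S_l\}$, of size at most $sk\le H$. Let us order it totally, *higher levels coming first*, and put

$$V=\{b\in J:R_b\text{ occurs}\}.$$

The function $F$ will be a truncated expansion of $\mathbb 1[V=\emptyset]$.

The expansion is indexed by a tree of sequences $\sigma=\bigl((b_1,j_1),\dots,(b_u,j_u)\bigr)$, which we call *chains*. For $u\ge1$, put $I_\sigma=\{j_1,\dots,j_u\}$. Let $J_\sigma$ be the set of tags of $J$ coming strictly before $b_u$, and let $P_\sigma$ be the set of tags of $J_\sigma$ predicted by $I_\sigma$. The root is the empty chain, for which $J_\emptyset=J$ and $P_\emptyset=\emptyset$.

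A chain is *crowded* if $P_\sigma$ contains more than $m$ tags of the same level. It is *stopped* if it is crowded or has length $t$. A stopped chain has no children. The children of any other chain are the sequences $\sigma(b,j)$ obtained by appending a pair with $b\in J_\sigma\setminus P_\sigma$ and $j\in\Gamma_b$.

Let us put $F_\sigma=0$ when $\sigma$ is stopped, and otherwise

$$F_\sigma=\mathbb 1[V\cap P_\sigma=\emptyset]\Biggl(1-\sum_{b\in J_\sigma\setminus P_\sigma}\ \sum_{j\in\Gamma_b}\mathbb 1\bigl[j=\min(A\cap\Gamma_b)\bigr]F_{\sigma(b,j)}\Biggr).\tag{2.4}$$

We take $F=F_\emptyset$. Finally, let us say that a chain is *active* at a point of $\Omega$ if $j_q=\min(A\cap\Gamma_{b_q})$ for all $q$.

*Proof of Proposition 2.1* Unfolding (2.4) gives one term for each chain that is not stopped. This term is $(-1)^u$ times the indicator of an event (2.2). A chain has at most $|J|D^{s-1}\le D^s$ children, so there are at most $D^{st}\le H^{39s^3}$ terms.

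Only active chains contribute at a given point, and an active chain is determined by its tags. Thus $|F|\le\sum_{u<t}(sk)^u\le(sk)^t$, which is statement 1.

If $V=\emptyset$ then $F=1$. Since $Q(V\ne\emptyset)\le|J|D^{s-1}p\le pH^{13s^2}$, statement 2 follows.

For statement 3 we discard two events. Let $E_1$ be the event that, for some $j\in S'$ and some $(l,i)\in J$ with $l<s-1$,

$$j\in A,\qquad\widehat R_{(l,i)}\text{ occurs},\qquad j\notin\Gamma_{(l+1,i)}.$$

By (2.1), $Q(E_1)\le|S'|\,|J|\,pH^{-4}\le pH^{-2}$.

Let $E_2$ be the event that some chain of length $t$ is active. Write $Z_u$ for the sum of $Q(I_\sigma\subset A)$ over the chains of length $u$, so that $Q(E_2)\le Z_t$ and $Z_1\le HD^{s-1}p$. If $\sigma$ has length $u\in[1,t-1]$ and $I_\sigma$ does not predict $b$, then

$$\sum_{j\in\Gamma_b}Q\bigl(I_\sigma\cup\{j\}\subset A\bigr)\le H\,Q\bigl(R_b\cap\{I_\sigma\subset A\}\bigr)\le\frac H\lambda\,Q(I_\sigma\subset A).$$

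Summing over $b$ gives $Z_{u+1}\le H^2\lambda^{-1}Z_u=H^{-t}Z_u$. Therefore

$$Q(E_2)\le pH^{1+(6s+7)(s-1)-3s(3s-1)}=pH^{-3s^2+4s-6}\le pH^{-5},$$

and $Q(E_1\cup E_2)\le p/H$.

Consider now a point outside $E_1\cup E_2$ at which $A$ contains some $j\in S'$. We show by backward induction on the length that every active chain satisfies

$$F_\sigma=\mathbb 1[V\cap J_\sigma=\emptyset].\tag{2.5}$$

Assume first that $\sigma$ is stopped. As we are outside $E_2$, it is crowded. So $I_\sigma\subset A$ predicts more than $m$ tags $(l,i)\in J_\sigma$ of some level $l$, and $l<s-1$ because $|S_{s-1}|\le m$. The corresponding events $\widehat R_{(l,i)}$ all occur. As we are outside $E_1$, we have $j\in\Gamma_{(l+1,i)}$ for all these $i$. Lemma 2.2 then provides $i'\in S_{l+1}$ such that $j\in\Gamma_{(l+1,i')}$. The tag $(l+1,i')$ belongs to $V$. It also belongs to $J_\sigma$, since it comes before all tags of level $l$. Both sides of (2.5) are thus zero.

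Assume now that $\sigma$ is not stopped. If $V$ meets $P_\sigma$, both sides of (2.5) are again zero. Otherwise, by induction, the double sum in (2.4) equals

$$\sum_{b\in V\cap J_\sigma}\mathbb 1[b\text{ is the first element of }V]=\mathbb 1[V\cap J_\sigma\ne\emptyset],$$

because $J_\sigma$ is an initial segment of $J$. This proves (2.5).

At the root we obtain $F=\mathbb 1[V=\emptyset]\in\{0,1\}$. If $A$ contains some $i\in S$, then $(0,i)\in V$ and $F=0$. □

## 3 Linear Classification with Margin Errors

Throughout this section we use the parameters

$$\gamma=\frac1B,\qquad\eta=K\gamma,\qquad k=800K^2,\qquad G=(sk)^{6s},\qquad H=G^8,$$

$$\tau=\frac1{kG^2},\qquad p=\frac\eta{\tau^2},\qquad N=\lceil40kG^3B\rceil,\qquad\beta=\frac\gamma5H^{-78s^3}.$$

Since $sk\le(sK)^{12}$, we can choose $C$ so that (1.1) implies $B\ge H^{14s^2}$ and $1/\beta\le\Lambda$. Using $G\ge k^6$, we get $p=Kk^2G^4\gamma\le G^5\gamma$ and $Np\le41Kk^3G^7$. Consequently

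$$\eta\le\frac1{10},\qquad\frac{Np}H\le\frac1{10},\qquad pH^{13s^2}\le\frac1{10},\qquad\frac{Gp}H\le\frac\gamma{10}.\tag{3.1}$$

### 3.1 A Weak Classification Rule

Let us recall Maurey's lemma [15] in its greedy form. If $\xi$ takes finitely many values in the unit ball of a Hilbert space, we can choose $q$ of them, with repetitions, whose average is within $q^{-1/2}$ of $\mathbb E\xi$. Indeed $\mathbb E\|v+\xi-\mathbb E\xi\|^2\le\|v\|^2+1$ for any $v$, so each new value can be chosen to increase the squared norm of the centered sum by at most one.

**Proposition 3.1** *Assume (1.1). Let $Q$ be a probability measure on the sample such that $M_B(Q)\le\eta$. In a time polynomial in $n$, $\Lambda$ and $H^{s^4m}$, a randomized algorithm finds, with probability at least $1/2$, a function $h$ with values in $[-1,1]$ such that*

$$\int yh(x)\,\mathrm dQ\ge\beta.$$

*Whatever the outcome, the function returned is determined by a list of $O(\beta^{-2})$ sample points and $O(\beta^{-2})$ bits.*

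*Proof* We first describe the algorithm. Expectations $\mathbb E$ are taken with respect to $Q$.

Let $\Sigma=\mathbb E(x\otimes x)$. By Maurey's lemma for the Hilbert–Schmidt norm, we find an average $\widehat\Sigma$ of $\lceil B^2\rceil$ operators $X_i\otimes X_i$ such that $\|\widehat\Sigma-\Sigma\|\le\gamma$. Put

$$\Pi=\eta\bigl(\eta\,\mathbf{Id}+\widehat\Sigma\bigr)^{-1},\qquad\kappa(u,x)=\langle u,\Pi x\rangle.$$

Both steps require only scalar products between patterns, the second one through the inversion of a regularized Gram matrix.

Draw patterns $u_1,\dots,u_N$ independently from $Q$ and put

$$A_0(x)=\{j\in[N]:|\kappa(u_j,x)|\ge\tau\},\qquad\mathcal X_0=\{x:|A_0(x)|\le H\}.$$

Let $A=A_0$ on $\mathcal X_0$ and $A=\emptyset$ elsewhere. Since $\Sigma\preceq\widehat\Sigma+\eta\,\mathbf{Id}=\eta\Pi^{-1}$ and $\Pi\preceq\mathbf{Id}$,

$$\mathbb E\,\kappa(u_j,x)^2=\langle\Pi u_j,\Sigma\Pi u_j\rangle\le\eta.$$

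By Markov's inequality, for every draw,

$$Q(j\in A_0)\le p,\qquad Q(\mathcal X_0^{\,c})\le Np/H\le1/10.\tag{3.2}$$

So Proposition 2.1 applies to $A$, and we list its family $\mathcal C$.

Let us call a *region* either the whole pattern space or a set $\mathcal X_0\cap E\cap E'$ with $E,E'\in\mathcal C$. A region of the second kind has the form $\{x\in\mathcal X_0:I\subset A_0(x),\ A_0(x)\cap U=\emptyset\}$, which defines it outside the sample as well. The algorithm selects the region $\mathcal R$ maximizing the norm of

$$\mu_{\mathcal R}=\mathbb E\bigl[\mathbb 1_{\mathcal R}(x)\,yx\bigr].$$

It computes an average $\widehat\mu$ of $\lceil\beta^{-2}\rceil$ vectors $\mathbb 1_{\mathcal R}(X_i)Y_iX_i$ such that $\|\widehat\mu-\mu_{\mathcal R}\|\le\beta$, and returns

$$h(x)=\mathbb 1_{\mathcal R}(x)\,\langle\widehat\mu,x\rangle/\|\widehat\mu\|,$$

or $h=0$ if $\widehat\mu=0$. As $N\le1/\beta$ and $B\le1/\beta$, the description of $h$ has the required length.

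If $\|\mu_{\mathcal R}\|\ge2\beta$, then $\langle\widehat\mu,\mu_{\mathcal R}\rangle>0$ and $\mu_{\mathcal R}$ is within distance $\beta$ of the line spanned by $\widehat\mu$. In this case $\mathbb E[yh(x)]\ge\sqrt3\,\beta$. It remains to prove that, with probability at least $1/2$, some region satisfies $\|\mu_{\mathcal R}\|\ge2\beta$.

Choose $\theta$ with $\|\theta\|\le B$ and $M(Q,\theta)\le\eta$, and put $v=\gamma\theta$ and $z=y\langle v,x\rangle$. Then $\|v\|\le1$, $|z|\le1$ and $Q(z\le\gamma)\le\eta$. If $\mathbb Ez\ge\gamma$, the whole space is a suitable region. Let us assume that $\mathbb Ez<\gamma$. Then

$$\langle v,\Sigma v\rangle=\mathbb Ez^2\le\mathbb E|z|\le\gamma+2\eta.$$

As $2\gamma\le\eta$, we get $\langle v,\widehat\Sigma v\rangle\le3\eta$, and so

$$\langle v,\Pi^{-1}v\rangle\le4.\tag{3.3}$$

*Covering the large values of $|z|$.* Put $a=1/(10K)$ and $a'=a/G$, so that $k=8/a^2$ and $\tau=a'^2/8$. For $r\in\{a,a'\}$, we build a set $S(r)$ by examining $j=1,\dots,N$ in turn. We select $j$ when $|\langle v,u_j\rangle|\ge r$ and $|\kappa(u_i,u_j)|<\tau$ for all $i$ selected before.

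Let $q=|S(r)|$ and $u=\sum_{j\in S(r)}\operatorname{sign}(\langle v,u_j\rangle)\,u_j$. By the Cauchy–Schwarz inequality and (3.3),

$$q^2r^2\le\langle v,u\rangle^2\le4\kappa(u,u)\le4q+4q^2\tau\le4q+q^2r^2/2.$$

Thus $|S(r)|\le8/r^2\le kG^2$.

Let us say that a point is *missed at scale $r$* if $|z|\ge r$ and $A_0(x)\cap S(r)=\emptyset$, and let $\chi_r$ be the $Q$-measure of these points. Given $u_1,\dots,u_{j-1}$, the probability of selecting $j$ equals the measure of the points missed by the indices selected so far, which is at least $\chi_r$. Summing over $j$, we see that the mean of $\chi_r$ over the draw is at most $kG^2/N\le\gamma/(40G)$. Hence, with probability at least $1/2$,

$$\chi_a+\chi_{a'}\le\frac\gamma{10G}.\tag{3.4}$$

*Removing these values.* Assume (3.4). Let $F$ be given by Proposition 2.1 for $S=S(a)$ and $S'=S(a)\cup S(a')$, whose sizes are at most $k$ and $H$. As in Selberg's sieve, we use the non-negative weight $F^2$. It is bounded by $G$.

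By (3.1), (3.2) and statement 2 of Proposition 2.1,

$$\mathbb E\bigl[\mathbb 1_{\mathcal X_0}F^2z_+\bigr]\ge\gamma\,Q\bigl(z>\gamma,\ x\in\mathcal X_0,\ F=1\bigr)\ge\frac7{10}\gamma.$$

Let us bound the negative part. The exceptional event of statement 3 contributes at most $Gp/H\le\gamma/10$. The missed points contribute at most $\gamma/10$, by (3.4). At any other point of $\mathcal X_0$ we have $F^2|z|\le a$, for one of three reasons:

- if $|z|\ge a$, then $A$ meets $S$ and $F=0$;
- if $a'\le|z|<a$, then $A$ meets $S'$ and $F^2\le1$;
- if $|z|<a'$, then $F^2|z|\le Ga'=a$.

Since $Q(z<0)\le\eta$, these points contribute at most $\eta a=\gamma/10$. We conclude that

$$\bigl\langle v,\mathbb E[\mathbb 1_{\mathcal X_0}F^2\,yx]\bigr\rangle=\mathbb E\bigl[\mathbb 1_{\mathcal X_0}F^2z\bigr]\ge\frac25\gamma.$$

Now $\mathbb 1_{\mathcal X_0}F^2$ is a signed sum of at most $H^{78s^3}$ indicators of regions. One of them therefore satisfies $\|\mu_{\mathcal R}\|\ge\frac25\gamma H^{-78s^3}=2\beta$. □

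### 3.2 Boosting and Generalization

We finish with two known tools. The first is smooth boosting [16], in the form based on relative entropy projections [4]. The second is sample compression [13].

*Proof of Proposition 1.1* For $\nu\in\{1,\dots,n\}$, let $\mathcal Q_\nu$ be the set of probability vectors on $\{1,\dots,n\}$ whose entries are at most $1/\nu$. Let $\pi$ be the uniform vector and $\mathcal K$ the Kullback–Leibler divergence. For a function $f$, put

$$\Psi(f)=\max_{Q\in\mathcal Q_\nu}\Bigl\{-\sum_iQ_iY_if(X_i)-\mathcal K(Q,\pi)\Bigr\}.$$

The maximum is reached at $Q^f_i=\min\bigl\{1/\nu,\ \rho\,e^{-Y_if(X_i)}\bigr\}$, where the normalizing constant $\rho$ is found by sorting. By first order optimality on a convex set (the Pythagorean inequality), the expression in braces is at most $\Psi(f)-\mathcal K(Q,Q^f)$ for all $Q\in\mathcal Q_\nu$.

Let $|h|\le1$ satisfy $\sum_iQ^f_iY_ih(X_i)\ge\beta$. The variational formula for the log-Laplace transform [7, Eq. (20.1)] and Hoeffding's lemma [11] give

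$$\Psi(f+\beta h)\le\Psi(f)+\log\sum_iQ_i^fe^{-\beta Y_ih(X_i)}\le\Psi(f)-\frac{\beta^2}2.\tag{3.5}$$

For each $\nu$, the algorithm starts from $f=0$ and performs $R=\lfloor2\beta^{-2}\log n\rfloor+1$ rounds. In each round it runs the algorithm of Proposition 3.1 on $Q^f$, at most $\lceil\log_2(R/\epsilon)\rceil$ times, until it finds such an $h$. It then replaces $f$ with $f+\beta h$. If no attempt succeeds, it abandons this value of $\nu$. The output $\widehat f$ is the function of least empirical error among the completed runs, or $0$ if there is none.

We have $\log H=O(s\log(sK))$ and $m=O(sK^{2/s}\log(sK))$. Thus $s^4m\log H=O(s^6K^{2/s}\log^2(sK))$, which gives (1.2).

A completed run makes fewer than $\nu$ errors on the sample. Indeed $\Psi(0)=0$, so (3.5) gives $\Psi(f)<-\log n$ at the end. If there were at least $\nu$ errors, the uniform vector on them would belong to $\mathcal Q_\nu$ and would show that $\Psi(f)\ge-\log n$.

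Consider now $\nu=\lfloor nM_B(\overline{\mathbb P})/\eta\rfloor+1$. If $\nu>n$, then (1.3) is trivial. Otherwise every $Q\in\mathcal Q_\nu$ satisfies $M_B(Q)\le nM_B(\overline{\mathbb P})/\nu\le\eta$. This run is then completed with probability at least $1-\epsilon$, which proves (1.3).

Let us turn to (1.4). The function $\widehat f$ is recovered by a fixed rule from a list of $q$ sample points and $q$ bits, where $q=O(\beta^{-4}\log n)$ is non-random. Fix the indices of these points and the bits, and let $f$ be the function they describe. Conditionally on these points, the errors of $f$ on the other examples are independent Bernoulli variables, and

$$\int e^{-L(w,f)}\,\mathrm d\mathbb P(w)=1-(1-e^{-1})L(\mathbb P,f)\le e^{-L(\mathbb P,f)/2}.$$

We apply Markov's inequality and a union bound over the $(2n)^q$ descriptions. With probability at least $1-\epsilon$,

$$\frac{n-q}2L(\mathbb P,\widehat f\,)\le nL(\overline{\mathbb P},\widehat f\,)+q\log(2n)+\log(1/\epsilon),$$

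and therefore

$$L(\mathbb P,\widehat f\,)\le2L(\overline{\mathbb P},\widehat f\,)+\frac{q+2q\log(2n)+2\log(1/\epsilon)}n.\tag{3.6}$$

Finally, fix $\theta_\star$ with $\|\theta_\star\|\le B$ and $M(\mathbb P,\theta_\star)\le M_B(\mathbb P)+1/n$. Since $\int e^{M(w,\theta_\star)}\,\mathrm d\mathbb P(w)\le e^{2M(\mathbb P,\theta_\star)}$, with probability at least $1-\epsilon$,

$$M_B(\overline{\mathbb P})\le M(\overline{\mathbb P},\theta_\star)\le2M_B(\mathbb P)+\frac{2+\log(1/\epsilon)}n.\tag{3.7}$$

Combining (1.3), (3.6) and (3.7), and recalling that $1/\beta\le\Lambda$, we obtain (1.4). □
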